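\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[margin=0.89in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{F_\mu}
\newcommand{\G}{G_\mu}
\newcommand{\Ps}{\Psi_\mu}
\newcommand{\Log}{\operatorname{log}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\title{\textbf{A Note on Sharp Thresholds for the Simultaneous $\sqrt n$-Consistency of Local Empirical Fr\'echet Means}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
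The CLT of \cite{Pal26} treats one local Fr\'echet mean at a time, and bypasses the Donsker property of the logarithm field used in \cite{HLW24}. We ask when its $\sqrt n$ rate holds \textit{simultaneously} for all local means with a common quadratic growth constant. On compact manifolds of dimension at least two we obtain three sharp answers. First, for nondecreasing $\phi\ge1$, the rate holds for all smooth metrics and all densities with $\int f\phi(\log^+f)<\infty$ if and only if $\int_0^\infty du/\phi(u)<\infty$. The Donsker property has the same threshold. In particular, finite entropy is not enough, and the counterexample also gives a local minimax lower bound for arbitrary estimators. Second, the simultaneous error is $o_P(\sqrt{\log n/n})$ for every smooth metric and every density, and no better bound holds for all of them. Third, for analytic metrics no assumption on the law is needed. On the torus, a Denjoy--Carleman class of metrics shares this property exactly when it is quasianalytic.
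\end{abstract}

\section{Setting and three uniformity properties}
Throughout, $M$ is a compact connected smooth manifold of dimension $m$ without boundary, and $g$ is a smooth metric with distance $\rho$. The sample $\xi_1,\xi_2,\ldots$ is i.i.d.\ with law $\mu$ and empirical measure $\mu_n$. Densities are taken with respect to $\vol$, and $C_x$ is the cut locus of $x$.

We need the logarithm on $C_x$ as well. Consider the initial velocities of all minimizing geodesics $[0,1]\to M$ from $x$ to $y$, and let $\Log_xy$ be the point of least norm in their convex hull. This map is jointly Borel, and is the usual logarithm for $y\notin C_x$. Put
\[
\F(x)=\int\rho^2(x,y)\,d\mu(y),\qquad \G(x)=\int\Log_xy\,d\mu(y),\qquad F_n=F_{\mu_n},\qquad G_n=G_{\mu_n}.
\]
In charts, the functions $\rho^2(\cdot,y)$ are Lipschitz and semiconcave uniformly in $y$, and $-2w$ is a supergradient for each of the initial velocities $w$ above \cite[Chapter~10]{Vil09}. Hence $-2\G$ and $-2G_n$ are supergradients of $\F$ and $F_n$. They are the gradients wherever these exist, and $G_n$ vanishes at every local minimizer of $F_n$.

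Let $\Ps(p)$ be the half Hessian of $\F$ at a critical point $p$, including the cut-locus correction $J_\mu(p)$ of \cite{HLW24}. Assume that $\Ps(p)\succ0$ and that the regularity conditions of \cite{HLW24} hold at $p$, among them a continuous density near $C_p$. By \cite[Corollary~1]{Pal26}, a measurable minimizer $\hat p_n$ of $F_n$ over a small ball $\overline B_r(p)$ then satisfies
\begin{equation}\label{eq:clt}
\sqrt n\,\Log_p\hat p_n\xrightarrow{\mathcal D}N_m\!\left(0,\Ps(p)^{-1}\Cov(\Log_p\xi_1)\Ps(p)^{-\mathsf T}\right).
\end{equation}
Since $p$ need not be unique, one would like to control all such points together. For $\lambda>0$, call a ball $\overline B_r(p)$ a \textit{$\lambda$-well} if $\F\ge\F(p)+\lambda\rho^2(\cdot,p)$ on it, and define the simultaneous error
\[
R_n(\lambda)=\sup\bigl\{\rho(\hat p,p):\ \overline B_r(p)\text{ is a $\lambda$-well and $\hat p$ minimizes $F_n$ over it}\bigr\}.
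\]
Probabilities are outer where necessary. We study three properties of the pair $(g,\mu)$, writing $\Pi_{x,p}$ for parallel transport from $x$ to a nearby point $p$.
\begin{enumerate}[leftmargin=2.6em,itemsep=2pt,topsep=3pt]
\item[(D)] \textbf{Donsker property.} The functions $L_v(y)=\langle\Log_xy,v\rangle$, for $x\in M$ and unit $v\in T_xM$, form a $\mu$-Donsker class $\mathcal L$.
\item[(U)] \textbf{Simultaneous $\sqrt n$ rate.} $R_n(\lambda)=O_P(n^{-1/2})$ for every $\lambda>0$.
\item[(L)] \textbf{Linearized CLT for arbitrary selections.} If $\mu(C_p)=0$ and measurable local minimizers $\hat x_n$ of $F_n$ tend to $p$ in probability, then $\sqrt n\,\Pi_{\hat x_n,p}\G(\hat x_n)\xrightarrow{\mathcal D}N_m(0,\Cov(\Log_p\xi_1))$.
\end{enumerate}
When the linearization in \cite[Proposition~1]{Pal26} holds with $\Ps(p)$ invertible, (L) gives \eqref{eq:clt} for every such selection. Our results are summarized below; the negative statements assume $m\ge2$.
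\begin{center}\small
\begin{tabularx}{\linewidth}{@{}ll>{\raggedright\arraybackslash}Xl@{}}
\toprule
Metrics & Laws & Conclusion for the whole class & Reference\\
\midrule
smooth & $\int f\phi(\log^+f)<\infty$ & (D), (U), (L) each hold iff $\int_0^\infty du/\phi(u)<\infty$ & Corollary~\ref{cor:main}\\
smooth & all densities & $R_n=o_P(\sqrt{\log n/n})$, and no better & Corollary~\ref{cor:rate}\\
analytic & all laws & (D), (U), (L) hold & Proposition~\ref{prop:dc}\\
$C\{A_k\}$ on the torus & all laws & (D), (U), (L) each hold iff the class is quasianalytic & Proposition~\ref{prop:dc}\\
\bottomrule
\end{tabularx}
\end{center}

The earlier results on these properties give sufficient conditions near a single mean. A local form of (D) is Step~2 in the proof of \cite[Theorem~2]{HLW24}. Qiu, Yao and Yu \cite{QYY26} showed that the volume and integrability assumptions made there are automatic once the density is continuous near $C_p$. The closest result is that of Nakabayashi \cite[Lemma~IV.2 and Theorem~II.2]{Nak26}. When $\F$ is $C^{1,\alpha}$ near a unique global mean, it gives the local form of (D), and the limit in (L) for global empirical minimizers. On the negative side, Tian and Royset \cite{TR25} showed that uniform laws of large numbers can fail for subdifferentials of random convex functions. Their losses can be chosen freely, whereas ours must be the squared distance of a single smooth metric.

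\section{Extension of the Donsker step of \cite{HLW24} to unbounded densities}\label{sec:upper}
We begin by checking that \textit{\textup{(D)} implies \textup{(U)} and \textup{(L)}}. If $\hat p$ minimizes $F_n$ over a $\lambda$-well centered at $p$, then
\begin{equation}\label{eq:basic}
\lambda\rho^2(\hat p,p)\le(F_n-\F)(p)-(F_n-\F)(\hat p)\le2\rho(\hat p,p)\sup_M\|G_n-\G\|,
\end{equation}
because $F_n-\F$ is Lipschitz with gradient $-2(G_n-\G)$ almost everywhere. This gives (U). For (L), use $G_n(\hat x_n)=0$ to write
\[
\sqrt n\,\Pi_{\hat x_n,p}\G(\hat x_n)=-\sqrt n\,(\mu_n-\mu)\bigl(\Pi_{\hat x_n,p}\Log_{\hat x_n}\bigr).
\]
Since $\mu(C_p)=0$, the map $x\mapsto\Pi_{x,p}\Log_x$ is $L^2(\mu)$-continuous at $p$. By \cite[Lemma~19.24]{vdV98}, the right side is $-\sqrt n(\mu_n-\mu)(\Log_p)+o_P(1)$, and (L) follows.

From now on, $\phi:[0,\infty)\to[1,\infty)$ is nondecreasing. The next lemma uses difference quotients of semiconcave functions as brackets, as in \cite{Nak26}. We take them in the observation rather than in the base point, so no regularity of $\F$ is required.

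\begin{lemma}\label{lem:bracket}
There is $C=C(M,g)$ with the following property. For every small $\delta>0$, the class $\mathcal L$ is covered by at most $C\delta^{-2m}$ brackets whose widths $b$ satisfy $0\le b\le C$ and $\int b\,d\vol\le C\sqrt\delta$.
\end{lemma}
\begin{proof}
Cover the unit tangent bundle by $C\delta^{-2m}$ balls of radius $\delta$ for the Sasaki metric. Consider one of them, centered at $v_0\in T_{x_0}M$. Cover $M$ by finitely many coordinate cubes $Q$ whose doubles lie in charts. It suffices to construct the bracket on each $Q$.

For a large constant $A$, the function $u_x(y)=A|y|^2-\rho^2(x,y)$ is convex and $C$-Lipschitz on the double of $Q$, for all $x$. Put $t=\sqrt\delta$ and $u=u_{x_0}$. If $\rho(x,x_0)\le\delta$, then $|u_x-u|\le Ct^2$. Every subgradient $\zeta$ of $u_x$ at $y\in Q$ therefore satisfies
\[
\frac{u(y)-u(y-te_k)}t-Ct\ \le\ \zeta_k\ \le\ \frac{u(y+te_k)-u(y)}t+Ct .
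\]
So the terminal velocities of all minimizing geodesics from $\overline B_\delta(x_0)$ to $y$ form a set of diameter at most $Cb_0(y)$, where
\[
b_0(y)=t+\frac1t\sum_{k=1}^m\bigl(u(y+te_k)-2u(y)+u(y-te_k)\bigr).
\]
The function $b_0$ is bounded. Its $k$th term is the difference of two translates, by $te_k$, of a bounded difference quotient, so $\int_Qb_0\le Ct$.

The time-one geodesic flow and its inverse are Lipschitz on compact subsets of $TM$. Hence the initial velocities of the same geodesics also form a set of diameter at most $Cb_0(y)$ in $TM$. Taking convex combinations gives $|L_v(y)-L_{v_0}(y)|\le Cb_0(y)$ for all $v$ in the chosen ball.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $g$ be smooth and let $\mu$ have a density $f$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt,topsep=2pt]
\item If $\int_0^\infty du/\phi(u)<\infty$ and $\int f\phi(\log^+f)\,d\vol<\infty$, then \textup{(D)} holds.
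\item Without further assumptions, $R_n(\lambda)=o_P(\sqrt{\log n/n})$ for every $\lambda>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For every $s>0$, the brackets of Lemma~\ref{lem:bracket} satisfy $\int b^2\,d\mu\le C(s\sqrt\delta+\mu(f>s))$. Take $\delta=\exp(-2^{k+2})$ and $s=\exp(2^k)$, and put $\pi_l=\mu(2^l<\log f\le2^{l+1})$. For large $k$ we obtain
\[
\log N_{[\,]}(\eta_k,\mathcal L,L^2(\mu))\le C2^k,\qquad\text{where}\quad \eta_k^2=C\Bigl(e^{-2^k}+\sum_{l\ge k}\pi_l\Bigr).
\]
The bracketing integral is therefore finite if $\sum_k2^{k/2}\eta_k<\infty$. By Cauchy--Schwarz,
\[
\sum_k2^{k/2}\Bigl(\sum_{l\ge k}\pi_l\Bigr)^{1/2}\le C\sum_l2^{l/2}\pi_l^{1/2}
\le C\Bigl(\sum_l\pi_l\,\phi(2^l)\Bigr)^{1/2}\Bigl(\sum_l\frac{2^l}{\phi(2^l)}\Bigr)^{1/2}.
\]
The two hypotheses make the two factors finite. A class with finite bracketing integral is Donsker \cite[Theorem~19.5]{vdV98}.

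(ii) Fix $s$ and let $E=\{f>s\}$. Write $F_n-\F=H_0+H_1$, where $H_1(x)=(\mu_n-\mu)(\rho^2(x,\cdot)\mathbf 1_E)$. By Lemma~\ref{lem:bracket}, the class $\mathcal L\mathbf 1_{E^c}$ has polynomial bracketing numbers. Hence $H_0$ has Lipschitz constant $O_P(n^{-1/2})$.

The functions $(\rho^2(x,\cdot)-\rho^2(x',\cdot))\mathbf 1_E/\rho(x,x')$ are uniformly bounded and have variance at most $C\mu(E)$. Apply Bernstein's inequality to all pairs from an $n^{-2}$-net of $M$. With probability tending to one, for all $x,x'\in M$,
\[
|H_1(x)-H_1(x')|\le C\rho(x,x')\Bigl(\sqrt{\mu(E)\log n/n}+\log n/n\Bigr)+Cn^{-2}.
\]
Insert both bounds in the first inequality of \eqref{eq:basic} whenever $\rho(\hat p,p)\ge n^{-1/2}$. This gives
\[
\lambda R_n(\lambda)\le O_P(n^{-1/2})+C\sqrt{\mu(E)\log n/n},
\]
with $C$ independent of $s$. Finally, $\mu(E)\to0$ as $s\to\infty$.
\end{proof}

\section{Local Fr\'echet means that cannot be estimated simultaneously, and the resulting thresholds}\label{sec:lower}
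All our lower bounds come from one construction. We place data at many sites, each of which can be reached by two routes of almost equal length. Small smooth obstacles next to the sites decide which route is shorter. They are arranged so that different local means make independent choices of route, and therefore collect the sampling errors of the sites with different signs.

The construction has three parameters: a sequence $4\le K_1\le K_2\le\cdots$ tending to infinity, masses $w_1\ge w_2\ge\cdots>0$, and an infinite set $\mathcal I$ of positive integers. For a small constant $\eps>0$, put
\begin{gather*}
\ell_i=\eps5^{-i},\qquad a_i=\ell_i^{K_i},\qquad \delta_i=a_i\ell_i^5,\qquad r_I=\min(\delta_{I+1},w_{I+1}),\\
S_I=\sum_{i\le I}\sqrt{w_i},\qquad T_I=\sum_{i>I}w_i,\qquad I(n)=\max\{I\in\mathcal I:r_I^{-4}\le n\}.
\end{gather*}
The last quantity is defined for large $n$ and tends to infinity. The parameters are called \textit{admissible} if
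\begin{equation}\label{eq:adm}
S_I\to\infty\qquad\text{and}\qquad 2T_0+\sum_{I\in\mathcal I}T_I\le\eps .
\end{equation}
A \textit{word} is an element $\sigma\in\{-1,1\}^I$ with $I\in\mathcal I$, and $|\sigma|=I$ is its length.

\begin{proposition}\label{prop:lower}
For every $M$ with $m\ge2$ there is $\eps>0$ with the following property. For all admissible parameters there are a smooth metric $g$, a law $\mu$ with density $f$, and balls $B_\sigma=\overline B_{r_{|\sigma|}}(p_\sigma)$ indexed by the words, such that:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt,topsep=2pt]
\item With $\phi_i=\phi(m\log(1/\delta_i))$, the integral $\int f\phi(\log^+f)\,d\vol$ is finite whenever
\[
\sum_iw_i\phi_i+\sum_{I\in\mathcal I}T_I\phi_{I+1}<\infty.
\]
\item The law $\mu$ vanishes near $C_{p_\sigma}$, and $\F=\F(p_\sigma)+\rho^2(\cdot,p_\sigma)$ on $B_\sigma$. Thus $B_\sigma$ is a $1$-well, $J_\mu(p_\sigma)=0$ and $\Ps(p_\sigma)=\mathrm{Id}$. The CLT \eqref{eq:clt} holds at every $p_\sigma$.
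\item There are random words $\hat\sigma_n$ such that $B_{\hat\sigma_n}$ shrinks to a nonrandom point and, with probability tending to one, the minimizer $\hat x_n$ of $F_n$ over $B_{\hat\sigma_n}$ is a strict local minimizer on $M$ with
\[
\rho(\hat x_n,p_{\hat\sigma_n})=\|\G(\hat x_n)\|\ge\frac{S_{I(n)}}{4\sqrt n}.
\]
In particular, \textup{(D)}, \textup{(U)} and \textup{(L)} all fail.
\item Let $n$ be large, and let $\tilde p_\sigma$, $|\sigma|=I(n)$, be arbitrary estimators based on $n$ observations. There is a law $\nu$ with $|d\nu/d\mu-1|\le n^{-3/8}$ that has exactly one local Fr\'echet mean $p_\sigma(\nu)$ in each of these balls, and
\[
\E_\nu\max_{|\sigma|=I(n)}\rho(\tilde p_\sigma,p_\sigma(\nu))\ge\frac{S_{I(n)}}{16\sqrt n}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The positive constants $c,C$ below do not depend on $\eps$ or on the parameters. We take $\eps$ small in terms of them.
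\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=5pt,topsep=3pt]
\item \textbf{A flat figure eight.} In $\R^m$ put $c_1^\pm=\pm e_1+2e_2$ and $c_2^\pm=2e_1\pm e_2$, so that $c_k^+-c_k^-=2e_k$. Let the \textit{arm} $N_k^\pm$ be a thin convex open neighborhood of the segment $[0,c_k^\pm]$. In the union of the four arms, identify $z\in N_k^+$ with $z-2e_k$ whenever $z-2e_k\in N_k^-$. This affects only points near the tips.

The result is an orientable flat manifold $U$, a thickened figure eight with center $0$ and two tips $c_1,c_2$. The pairs $c_1^\pm$ and $c_2^\pm$ do not interlace around $0$, so $U$ is planar when $m=2$. For every $m\ge2$ it embeds in $\R^m$, and hence in $M$.

A path in $U$ from $0$ to $c_k$ either has $\int dz=c_k^\pm$ or traverses at least three arms. So the two segments are the only shortest such paths. Extend the flat metric from a smaller neighborhood of the figure eight to $M$. Then multiply it by a smooth function that is at least $1$, equals $1$ near the figure eight, and is very large on a collar around it. For the resulting metric $g_0$, the two segments are the only minimizing geodesics from $0$ to $c_k$ in $M$. Shrink the arms so that $g_0$ is flat on them. Points near $c_k$ will be written in the coordinates of $N_k^+$.

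We shall take $g=(1+h)^2g_0$, with $0\le h\le\eps$ supported within $C\eps$ of $c_1$. Distances near $0$ are then Euclidean. Let $|x|\le\sqrt\eps$ and $|y-c_k^+|\le\sqrt\eps$. By Arzel\`a--Ascoli, for small $\eps$ every minimizing geodesic from $x$ to $y$ takes one of two routes. The \textit{first route} runs in $N_k^+$ from $x$ to $y$, and the \textit{second route} runs in $N_k^-$ from $x$ to $y-2e_k$. On either route, length is at least the Euclidean distance between the endpoints, with equality exactly for a straight segment that avoids $\{h>0\}$. The two Euclidean distances satisfy
\begin{equation}\label{eq:routes}
|x-(y-2e_k)|^2-|x-y|^2=4(x_k-y_k+1).
\end{equation}

\item \textbf{Wells and sites.} For a word of length $I$, put $\sigma_{I+1}=0$ and
\[
s_\sigma=\sum_{i\le I}\sigma_i\ell_i,\qquad p_\sigma=2r_Ie_1+s_\sigma e_2 .
\]
Thus $|s_\sigma|\le\eps/4$, and $r_I\le x_1\le3r_I$ on $B_\sigma$. If two words, with their final zeros, first differ at position $i$, then
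\begin{equation}\label{eq:sep}
|s_\sigma-s_{\sigma'}|\ge\ell_i-2\sum_{j>i}\ell_j=\ell_i/2,\qquad \max(r_{|\sigma|},r_{|\sigma'|})\le\delta_i\le\ell_i^9 .
\end{equation}
For $i\ge1$ and $\alpha\in\{-1,0,1\}$, define the site $(i,\alpha)$ by
\[
y_{i,\alpha}=c_1^++(3+\alpha)\ell_ie_2,\qquad Q_{i,\alpha}=\{y:|y-y_{i,\alpha}+\delta_ie_1|\le\delta_i\}.
\]
Then $1-2\delta_i\le y_1\le1$ on $Q_{i,\alpha}$, and distinct points $y_{i,\alpha},y_{j,\beta}$ are at least $\max(\ell_i,\ell_j)$ apart.

Say that $\sigma$ \textit{blocks} $(i,\alpha)$ if $i\le|\sigma|+1$ and $\sigma_i=\alpha$. If $\sigma$ blocks $(i,\alpha)$ and $\sigma'$ does not, these words first differ at a position at most $i$.

\item \textbf{Obstacles.} Consider the segments $[y_{i,\alpha},x]$ with $x\in B_\sigma$ and $\sigma$ blocking $(i,\alpha)$. Let $Z_{i,\alpha}$ be the set of their points at distance $\ell_i^2$ from $y_{i,\alpha}$. By mollification, choose $\chi_{i,\alpha}$ with values in $[0,1]$ that equals $1$ within $\ell_i^4$ of $Z_{i,\alpha}$, vanishes beyond $2\ell_i^4$, and satisfies $\|\chi_{i,\alpha}\|_{C^k}\le C(k)\ell_i^{-4k}$. Put
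\[
h=\sum_{i,\alpha}a_i\chi_{i,\alpha}.
\]
Since $K_i\to\infty$, the series converges in every $C^k$, and $g$ is smooth. We claim that, for $x\in B_\sigma$ and $y\in Q_{i,\alpha}$,
\begin{equation}\label{eq:switch}
\rho(x,y)=\begin{cases}|x-(y-2e_1)|&\text{if $\sigma$ blocks $(i,\alpha)$},\\ |x-y|&\text{otherwise},\end{cases}
\end{equation}
and that the corresponding segment is the only minimizing geodesic.

In the coordinates near $c_1$, the two straight routes lie within $2\delta_i$ of $[y_{i,\alpha},x]$ and $[y_{i,\alpha},x+2e_1]$. Their directions are within $C\eps$ of those of $-c_1^+$ and $-c_1^-$, which are distinct and transverse to $e_2$. We make three observations.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item The sites lie on a line parallel to $e_2$. So both routes stay at least $c\ell_j$ from every other $y_{j,\beta}$. They miss its obstacle, which lies within $2\ell_j^2$ of $y_{j,\beta}$.
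\item The second route stays at least $c\ell_i^2$ from $Z_{i,\alpha}$, so it misses all obstacles.
\item Suppose $\sigma$ does not block $(i,\alpha)$, and let $x'$ lie in the ball of a word that does. By \eqref{eq:sep} and transversality, $x$ and $x'$ subtend an angle of at least $c\ell_i$ at $y_{i,\alpha}$. So the first route stays at least $c\ell_i^3$ from $Z_{i,\alpha}$, and misses all obstacles.
\end{itemize}
Since $x_1>0$ and $y_1\le1$, the unblocked case of \eqref{eq:switch} now follows from \eqref{eq:routes}.

Suppose next that $\sigma$ blocks $(i,\alpha)$. Some $z\in[x,y]$ lies within $2\delta_i$ of $Z_{i,\alpha}$, so $h=a_i$ within $\ell_i^4/2$ of $z$. Any path on the first route meets the hyperplane through $z$ orthogonal to $y-x$, say at $z'$. If $|z'-z|\ge\ell_i^4/4$, its Euclidean length is at least $|x-y|+c\ell_i^8$. Otherwise it travels a Euclidean distance of at least $\ell_i^4/4$ in $\{h=a_i\}$. As $a_i\le\ell_i^4$, in both cases its $g$-length is at least $|x-y|+ca_i\ell_i^4$.

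On the other hand, $i\le|\sigma|+1$ gives $x_1\le3\delta_i$. By \eqref{eq:routes}, the straight second route has length at most $|x-y|+Ca_i\ell_i^5$, which is smaller. This proves the claim.

\item \textbf{The law.} It has three parts.

\textit{At the sites}, spread mass $w_i$ uniformly over each of $Q_{i,1}$ and $Q_{i,-1}$. For $I\in\mathcal I$, spread mass $T_I-r_I\ge0$ uniformly over $Q_{I+1,0}$. The total is at most $\eps$ by \eqref{eq:adm}. The sites blocked by any word of length $I$ have total mass $T_0-r_I$.

\textit{Near the second tip}, put mass $\eps$ on the points $c_2^++te_2+u$ with $|t|\le\eps$, $u\perp e_2$ and $|u|\le\eps$. It is uniform in $u$. Its density in $t$ is $1/2$, except that for every word $\sigma$ it is
\[
0\quad\text{on }|t-s_\sigma|<2r_{|\sigma|},\qquad\qquad 1\quad\text{on }2r_{|\sigma|}\le|t-s_\sigma|<4r_{|\sigma|}.
\]
By \eqref{eq:sep}, these modifications take place on disjoint intervals. Each preserves the mass on either side of its center, so $\{t>s_\sigma\}$ has mass $(\eps-s_\sigma)/2$. By \eqref{eq:routes}, these are exactly the points of this part that are reached from $B_\sigma$ by the second route.

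\textit{Near the origin}, spread the remaining mass, at least $1-2\eps$, uniformly over a ball of radius $\eps$. Choose its center so that, in our coordinates, $\E\xi_1=2T_0e_1+\eps e_2$. This center lies within $C\eps$ of $0$.

The density is at most $\delta_i^{-m}$ on $Q_{i,\alpha}$ and is bounded off the sites. This proves (i).

\item \textbf{The Fr\'echet functions on the wells.} Put $y^\sigma=y-2e_1$ on the sites blocked by $\sigma$, put $y^\sigma=y-2e_2$ on $\{t>s_\sigma\}$, and put $y^\sigma=y$ otherwise. We have shown that $\rho(x,y)=|x-y^\sigma|$ for all $x\in B_\sigma$ and all $y$ in the three parts of the law. Moreover,
\[
\E\xi_1^\sigma=2T_0e_1+\eps e_2-2(T_0-r_{|\sigma|})e_1-(\eps-s_\sigma)e_2=p_\sigma .
\]
Write $\bar\xi^\sigma=n^{-1}\sum_{j\le n}\xi_j^\sigma$. Then, on $B_\sigma$,
\begin{equation}\label{eq:quad}
\F(x)=\F(p_\sigma)+|x-p_\sigma|^2,\qquad F_n(x)=\mathrm{const}+|x-\bar\xi^\sigma|^2 .
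\end{equation}
So \eqref{eq:clt} at $p_\sigma$ is the classical CLT for $\bar\xi^\sigma$.

Every point of the support of $\mu$ is joined to $p_\sigma$ by a unique minimizing geodesic, along which the curvature vanishes. This includes the accumulation point $c_1$ of the sites, by \eqref{eq:routes} and the argument of the first observation in (c). Hence the compact support is disjoint from the closed set $C_{p_\sigma}$. This proves (ii).

\item \textbf{The empirical means.} Let $I=I(n)$. Then $nr_I^2\ge r_I^{-2}\ge25^I$, and $w_i\ge r_I\ge n^{-1/4}$ for $i\le I$. By Hoeffding's inequality, with probability at least $1-C2^Ie^{-c25^I}$, every $\bar\xi^\sigma$ with $|\sigma|=I$ lies in the interior of $B_\sigma$. By \eqref{eq:quad}, each is then a strict local minimizer of $F_n$, and $\|\G(\bar\xi^\sigma)\|=|\bar\xi^\sigma-p_\sigma|$.

Put $\Delta_i=\sqrt n\,(\mu_n(Q_{i,1})-\mu_n(Q_{i,-1}))$. Choose $I_0=I_0(n)\to\infty$ so slowly that $S_{I_0}\le S_I/2$. Let $\sigma,\sigma'$ be the words of length $I$ that begin with $I_0$ ones and continue with $\sigma_i=-\sigma_i'=\operatorname{sign}\Delta_i$, where $\operatorname{sign}0=1$. Then
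\[
\sqrt n\,\bigl\langle(\bar\xi^{\sigma'}-p_{\sigma'})-(\bar\xi^{\sigma}-p_{\sigma}),e_1\bigr\rangle=2W,\qquad W=\sum_{I_0<i\le I}|\Delta_i| .
\]
So one of these two words, which we call $\hat\sigma_n$, has error at least $W/\sqrt n$. Its ball shrinks to $\eps e_2/4$.

We have $\E\Delta_i^2=2w_i$ and $\E\Delta_i^4\le3(2w_i)^2+2w_i/n\le4(2w_i)^2$. H\"older's inequality gives $\E|\Delta_i|\ge\sqrt{w_i/2}$, so $\E W\ge S_I/\sqrt8$. Replacing one observation changes $W$ by at most $2/\sqrt n$, so $\operatorname{Var}W\le2$ by the Efron--Stein inequality. Since $S_I\to\infty$, it follows that $\Pr(W\ge S_I/4)\to1$.

Thus (U) fails. So does (L), once $\hat x_n$ is replaced by a measurable global minimizer on the exceptional event. By Section~\ref{sec:upper}, (D) fails too. This proves (iii).

\item \textbf{Arbitrary estimators.} We use Assouad's method, again with $I=I(n)$. For $\tau\in\{-1,1\}^I$, obtain $\nu_\tau$ from $\mu$ by giving $Q_{i,\pm1}$ the mass $w_i\pm\frac18\tau_i\sqrt{w_i/n}$ for each $i\le I$. Since $w_i\ge n^{-1/4}$, we have $|d\nu_\tau/d\mu-1|\le n^{-3/8}$. As in (e), $F_{\nu_\tau}=\mathrm{const}+|x-p_\sigma(\tau)|^2$ on $B_\sigma$, where
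\[
p_\sigma(\tau)=p_\sigma-\frac{e_1}{4\sqrt n}\sum_{i\le I}\sigma_i\tau_i\sqrt{w_i}.
\]
This point is interior to $B_\sigma$, because $S_I/\sqrt n\le\sqrt I\,r_I^2<r_I$. Furthermore,
\[
\max_{|\sigma|=I}|p_\sigma(\tau)-p_\sigma(\tau')|=\frac1{2\sqrt n}\sum_{i:\,\tau_i\ne\tau'_i}\sqrt{w_i}.
\]
Let $\hat\tau$ minimize $\tau'\mapsto\max_\sigma\rho(\tilde p_\sigma,p_\sigma(\tau'))$. By the triangle inequality, the loss under $\nu_\tau$ is at least $(4\sqrt n)^{-1}\sum_i\sqrt{w_i}\,\mathbf 1\{\hat\tau_i\ne\tau_i\}$.

If $\tau,\tau'$ differ in one coordinate, then $\chi^2(\nu_\tau,\nu_{\tau'})\le1/(4n)$. By Pinsker's inequality, their $n$-fold products are within $1/2$ in total variation. For uniformly distributed $\tau$, each event $\{\hat\tau_i\ne\tau_i\}$ therefore has probability at least $1/4$. Averaging over $\tau$ proves (iv).\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[\textbf{On the origin of the ingredients}]
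Shaping a cut locus by smooth perturbations of the metric goes back to Gluck and Singer \cite{GS78}. The second part of the law in \textup{(d)} adapts the role of the uniform density at the antipode on the circle \cite{HH15}. The series $\sum\sqrt{w_i}$ is the one in the Durst--Dudley criterion for all subsets of a countable set to form a Donsker class \cite{DD80}. The obstacles and the masses $T_I-r_I$ serve to realize the relevant subsets at genuine local means of one law.
\end{remark}

\begin{corollary}[\textbf{The integrability threshold}]\label{cor:main}
Fix $M$ with $m\ge2$ and a nondecreasing $\phi:[0,\infty)\to[1,\infty)$. Consider all smooth metrics on $M$ and all densities with $\int f\phi(\log^+f)\,d\vol<\infty$. Each of \textup{(D)}, \textup{(U)} and \textup{(L)} holds for all these pairs if and only if
\[
\int_0^\infty\frac{du}{\phi(u)}<\infty .
\]
If the integral diverges, one such pair satisfies Proposition~\textup{\ref{prop:lower}(ii)--(iv)}.
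\end{corollary}
\begin{proof}
Sufficiency was proved in Section~\ref{sec:upper}. Suppose the integral diverges. Then $\sum_i1/\phi(Ai)=\infty$ for every $A>0$. With $\eps$ now fixed, $m\log(1/\delta_i)\le CK_ii$. Keep $K_i$ constant until the partial sums $\Sigma_i=\sum_{j\le i}1/\phi_j$ have grown by $1$, then increase it by $1$, and repeat. In this way both $K_i$ and $\Sigma_i$ tend to infinity.

Put $w_i=\kappa(\phi_i\Sigma_i)^{-2}$, a decreasing sequence. By the Abel--Dini theorem,
\[
\sum_i\sqrt{w_i}=\sqrt\kappa\sum_i\frac1{\phi_i\Sigma_i}=\infty,\qquad
\sum_iw_i\phi_i=\kappa\sum_i\frac1{\phi_i\Sigma_i^2}<\infty .
\]
Since $T_I\phi_{I+1}\le\sum_{i>I}w_i\phi_i\to0$, a sufficiently sparse $\mathcal I$ has $\sum_{I\in\mathcal I}T_I\phi_{I+1}<\infty$. As $\phi\ge1$, the parameters are admissible for small $\kappa$, and Proposition~\ref{prop:lower} applies.
\end{proof}

For example, $f(\log^+f)^{1+\beta}\in L^1$ is sufficient for every $\beta>0$. Finite entropy, $f\log^+f\in L^1$, is not.

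\begin{corollary}[\textbf{The worst-case rate}]\label{cor:rate}
Fix $M$ with $m\ge2$. For every smooth metric, every density and every $\lambda>0$, we have $R_n(\lambda)=o_P(\sqrt{\log n/n})$. Conversely, for every positive sequence $\gamma_n\to0$ there are a smooth metric and a density on $M$ such that
\[
\limsup_{n\to\infty}\ \Pr\Bigl(R_n(1)\ge\gamma_n\sqrt{\log n/n}\Bigr)=1 .
\]
\end{corollary}
\begin{proof}
The first statement is Proposition~\ref{prop:upper}(ii). For the second, choose $\mathcal I=\{I_1<I_2<\cdots\}$ with $I_1\ge8$, $I_k\ge8I_{k-1}$ and $\sup_{n\ge I_k}\gamma_n\le4^{-k}$. If $k$ is the least index with $i\le I_k+1$, put $K_i=k+3$ and $w_i=\kappa4^{-k}/I_k$.

Then $T_{I_k}\le C\kappa4^{-k}$ and $S_{I_k}\ge c\sqrt\kappa\,2^{-k}\sqrt{I_k}\to\infty$, so the parameters are admissible for small $\kappa$. Fix such a $\kappa$, and let $n_k=\lceil r_{I_k}^{-4}\rceil$. We have $n_k\ge I_k$, $I(n_k)\ge I_k$ and $\log n_k\le CkI_k$. Therefore, for large $k$,
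\[
\tfrac14S_{I(n_k)}\ge c\,2^{-k}k^{-1/2}\sqrt{\log n_k}\ge\gamma_{n_k}\sqrt{\log n_k}.
\]
Proposition~\ref{prop:lower}(iii) finishes the proof.
\end{proof}

\noindent\emph{Scope.} These examples are consistent with \cite{Pal26}: its CLT holds at each $p_\sigma$ separately. What cannot be added is uniformity. Over the classes in Corollary~\ref{cor:main}, the simultaneous rate holds exactly as far as the Donsker property does, so no argument that bypasses this property can reach a larger such class. The examples have infinitely many wells, with radii tending to zero, an unbounded density and a specially constructed metric. We make no claim about generic metrics, and the lower bound of Corollary~\ref{cor:rate} is proved along a subsequence only.

\section{The regularity threshold for the metric, and examples near the flat torus}
The experiment in \cite{Pal26} takes place on the round $\mathbb{RP}^2$. We show that no counterexample exists there, and we locate on the torus the smoothness at which counterexamples begin.

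Let $A_0=A_1=1$, let $A_k/k!$ be log-convex, and assume $\sup_{k\ge1}(A_{k+1}/A_k)^{1/k}<\infty$. A metric on $\mathbb T^m=\R^m/2\mathbb Z^m$ belongs to the Denjoy--Carleman class $C\{A_k\}$ if its coefficients satisfy $|\partial^\beta g_{ij}|\le C^{|\beta|+1}A_{|\beta|}$ for some $C$ and all $\beta$. The class is \textit{quasianalytic} when $\sum_kA_k/A_{k+1}=\infty$. The analytic class $A_k=k!$ is quasianalytic, and the Gevrey classes $A_k=(k!)^s$ with $s>1$ are not.

\begin{proposition}\label{prop:dc}
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt,topsep=2pt]
\item Suppose that $(M,g)$ is real analytic, or that $M=\mathbb T^m$ and $g$ lies in a quasianalytic class $C\{A_k\}$. Then \textup{(D)}, \textup{(U)} and \textup{(L)} hold for every Borel probability measure $\mu$.
\item If $m\ge2$ and $C\{A_k\}$ is not quasianalytic, all three fail for some density and some metric of this class on $\mathbb T^m$. The metric can be taken conformal to the flat one and arbitrarily close to it in $C^\infty$.
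\end{enumerate}
\end{proposition}
\begin{proof}
(i) These classes are closed under differentiation, algebraic operations and solving ordinary differential equations \cite{Kom80}. So the exponential map has the same class as $g$. The restrictions of functions of that class to compact boxes are definable in an o-minimal structure, by \cite{vdD86} in the analytic case and \cite{RSW03} in the quasianalytic case.

Work in finitely many charts, with tangent vectors of length at most $\operatorname{diam}M$. The condition that $w$ is a shortest vector with $\exp_xw=y$ is first-order. So are taking a convex hull, by Carath\'eodory's theorem, and taking its point of least norm. Hence the subgraphs of the functions $L_v$ form a definable family. Every definable family in an o-minimal structure has finite VC dimension \cite{Las92}.

Thus $\mathcal L$ is a bounded VC class. It is jointly Borel with a compact parameter space, which supplies the required measurability. It is therefore Donsker for every law \cite[Theorem~19.14 and Lemma~19.15]{vdV98}.

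(ii) The flat torus has the two-route property of step~(a), with $c_k^\pm=\pm e_k$. The directions $c_1^\pm$ are again distinct and transverse to $e_2$, and the $k$th coordinate of $c_k^+$ is again $1$. So steps~(b)--(g) apply with $g_0$ flat. The derivative bounds on the cutoffs were used only to make $h$ smooth, and we now choose the cutoffs differently.

By \cite[Theorem~1.4.2]{Hor90}, there is $C_0=C_0(m)$ with the following property. If $d_1\ge d_2\ge\cdots>0$ and $\sum_jd_j<d$, every compact set has a cutoff that is supported in its $d$-neighborhood and has $k$th derivatives bounded by $C_0^k/(d_1\cdots d_k)$. Take $d=\ell_i^4$ and $d_j=\min(d_*,C_0A_{j-1}/A_j)$. Since $\sum_jA_{j-1}/A_j<\infty$, we have $\sum_jd_j<d$ for small $d_*$. This gives
\[
|\partial^\beta\chi_{i,\alpha}|\le\Gamma_iA_{|\beta|}\qquad\text{for all }\beta,
\]
where $\Gamma_i$ depends on $\ell_i$ but not on the set $Z_{i,\alpha}$.

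Let $K_i$ grow so fast that $\sum_ia_i\Gamma_i$ is as small as we please. Then $g=(1+h)^2g_0$ lies in $C\{A_k\}$ and is as close to $g_0$ as required. The choices $w_i=\kappa i^{-2}$ and $\mathcal I=\{2,4,8,\ldots\}$ are admissible for small $\kappa$, and Proposition~\ref{prop:lower}(iii) applies.
\end{proof}

\end{document}
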